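# Fundamental Limits of Quickest Detection for Human-Sensor Systems: A Cubic Law and a Quadratic Quantum Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the human-sensor system of Snow, Krishnamurthy and Sadler, a sensor reports a posterior belief to a human, and a detector infers a change from the human's decisions. We ask how small the detection delay can be under each theory of decision making. Let $\varepsilon$ be the change probability and $L=\log(1/\varepsilon)$, so that the classical delay is of order $L$. For two actions and a Gaussian sensor, the minimum delay over *all* decision makers is asymptotic to $2L^3/(\pi^2J^2)$, where $J$ is the Jeffreys divergence of the sensor. The same law holds for general sensors when the decision maker obeys the sure-thing principle. With four or more actions, the best population of expected utility maximizers has delay of order $L^2$. With three or more actions, the best $d$-state Markov model has delay of order $d(\varepsilon^{-1/(2d-1)}-1)$, while the best $d$-level open quantum model performs like a Markov model with $\Theta(d^2)$ states. Thus $\Theta(\sqrt L)$ quantum levels restore the classical order of delay, whereas a Markov model of that size has delay $e^{\Omega(\sqrt L)}$. Finally, we find the exact first-order delay of the three-parameter Lindbladian model and show that it decreases with the rationality parameter.

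**Index Terms:** Quickest Change Detection, Quantum Decision Making, Social Learning, Sure-Thing Principle, Human-Sensor Interface

## I. Introduction

Snow, Krishnamurthy and Sadler [1] introduced quickest change detection from the decisions of a human modeled by an open quantum system [2]. They showed that the human cannot improve on direct observation of the sensor, and remarked that this comparison makes no use of the quantum structure. They left the performance analysis open. Two questions therefore remain. How much delay does a human in the loop necessarily add? Does it matter for detection whether the human follows expected utility, Markov dynamics or quantum dynamics? This paper answers both questions for rare changes.

### A. Human-Sensor Based Change Point Detection

The sensor merges its measurement with the detector's current belief, and the human sees only the result. To detect a rare change, the detector's log-odds must climb through an interval of length about $L$. A decision is informative only where the human's choice probabilities vary with the belief. The human must therefore be sensitive over the whole interval. Each decision theory allows a limited amount of such variation, and we show that this amount determines the delay.

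### B. Context and Literature

*1) Detection from decisions.* Classical Bayesian quickest detection has logarithmic delay [3], [4]. Krishnamurthy studied detection from myopic and anticipatory agents [5], [6], and obtained Blackwell comparisons and multi-threshold policies. Those papers and [1] fix the agent and study the stopping policy. We optimize over the agent as well, and use no structural property of the optimal policy.

Slow learning from actions is well known for a fixed state [7], [8]; in particular, Vives [7] found a cube-root rate for noisily observed actions. Changing states are treated in [9]–[11]. One step of our Theorem 1 uses the confounding beliefs of Smith and Sørensen [12], at which actions carry no information.

*2) Quantum and Markov models.* Aaronson and Drucker [13] proved that the acceptance probability of a $d$-level quantum automaton is a rational function of a coin's bias, of degree at most $d^2$. Our quantum lower bound starts from the same observation. Owen and Horowitz [14] bounded the local sensitivity of Markov steady states by network size. Detection depends instead on the *range* over which sensitivity can be maintained. Quantum advantages in state count are known for other tasks, such as clocks [15]. Change detection in sequences of quantum states [16] is a different problem, since our detector sees only classical actions.

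We also borrow geometric spacing of poles from rational approximation [17], a Bernstein inequality from [18], and the familiar second-order hopping rate between weakly coupled, dephased levels. To our knowledge, the delay laws below are new.

### C. Main Results and Outline

Section II defines the decision makers, and Section III defines the protocol. Sections IV and V state the following results, which are proved in the Appendix.

1. *A cubic law for binary decisions* (Theorem 1). The optimal delay is $(2+o(1))L^3/(\pi J)^2$. For a Gaussian sensor, no decision theory does better.
2. *Expected utility costs a factor $L$* (Theorem 2). The optimal delay is of order $L^2$ once four actions are available.
3. *A quadratic quantum advantage* (Theorem 3). We determine the optimal delay of $d$-state Markov agents up to constants, uniformly in $d$. Quantum agents with $d$ levels match Markov agents with $\Theta(d^2)$ states.
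4. *Performance of the model in* [1] (Theorem 4). Its delay is asymptotic to an explicit multiple of $\varepsilon^{-2/3}$.

## II. Models for Human Decision Making

### A. Response Functions

There are $A\ge2$ actions. Write the belief that the change has occurred as $\eta=e^x/(1+e^x)$. An *agent* is a measurable map $g=(g_a)_a$ from $\mathbb R$ to probability vectors. When shown the log-odds $x$, it takes action $a$ with probability $g_a(x)$. As in [1], decisions are conditionally independent given the beliefs shown.

### B. Classes of Decision Makers

*Binary agents.* $\mathcal B$ is the class of all agents with $A=2$.

*Sure-thing agents.* $\mathcal S\subset\mathcal B$ consists of the agents for which the choice probability at a mixture of two beliefs lies between its values at those beliefs. This is the sure-thing principle in the form used in [1], imposed on every pair of beliefs. It says that $g_1$ is monotone.

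*Expected utility populations.* An agent in $\mathcal U$ draws a utility function from a fixed distribution and maximizes its expectation under $\eta$, breaking ties by index. Logit and probit choice are examples.

*Markov agents.* An agent in $\mathcal M_d$ has two rate matrices $Q_0,Q_1$ on at most $d$ states. For each $\eta\in(0,1)$, the matrix $(1-\eta)Q_0+\eta Q_1$ has a unique stationary law. The action is a fixed, possibly random, function of a state drawn from that law.

*Quantum agents.* An agent in $\mathcal Q_d$ has a measurement $(P_a)$ and two Lindblad generators $\mathcal L_0,\mathcal L_1$ in dimension at most $d$. Each generator has the form
$$\rho\mapsto-\mathrm i[\hat H,\rho]+\sum_k\Big(V_k\rho V_k^\dagger-\tfrac12\{V_k^\dagger V_k,\rho\}\Big).$$
For each $\eta\in(0,1)$, the kernel of $(1-\eta)\mathcal L_0+\eta\mathcal L_1$ is spanned by one density operator $\rho_\eta$, and $g_a=\operatorname{Tr}(P_a\rho_\eta)$. The model of [1] belongs to $\mathcal Q_{2A}$.

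## III. Quickest Change Detection with a Human Decision Maker

### A. Change Detection Protocol

The change time satisfies $\mathbb P(\tau^0=n)=\varepsilon(1-\varepsilon)^{n-1}$ for $n\ge1$. Given $\tau^0$, the measurements $y_n$ are independent, with law $B_0$ for $n<\tau^0$ and law $B_1$ otherwise. These laws are distinct and equivalent. Let $\ell=\log(dB_1/dB_0)$, and let $\mathbb E_i$ denote expectation under $B_i$. We assume
$$\mathbb E_0e^{t\ell}<\infty\quad\text{for all }t\in\mathbb R,$$
and set $J=\mathbb E_1\ell-\mathbb E_0\ell$. Finite alphabets are covered. So is the *Gaussian sensor*, a mean shift in Gaussian noise.

Let $\pi_n=\mathbb P(\tau^0\le n\mid a_1,\dots,a_n)$ be the public belief, and let $r_n=\pi_n/(1-\pi_n)$, with $r_0=0$. (Without a subscript, $\pi$ is the usual constant.) At time $n$, the protocol of [1] is as follows.

1. The sensor forms $x_n=\log\frac{r_{n-1}+\varepsilon}{1-\varepsilon}$ and reports the private log-odds $x_n+\ell(y_n)$.
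2. The human takes an action $a_n$ with law $g(x_n+\ell(y_n))$.
3. The detector updates
$$r_n=e^{x_n}\frac{R_1(a_n|x_n)}{R_0(a_n|x_n)},\qquad R_i(a|x)=\mathbb E_i\,g_a(x+\ell),$$
and either stops or continues.

### B. Optimal Delay

Fix a false alarm level $\beta\in(0,1/2]$. Define
$$D(g)=\inf\big\{\mathbb E[\tau-\tau^0\mid\tau\ge\tau^0]:\ \mathbb P(\tau<\tau^0)\le\beta\big\},$$
where $\tau$ ranges over almost surely finite stopping times of the actions. For a class $\mathcal C$, put $D(\mathcal C)=\inf_{g\in\mathcal C}D(g)$. The agent may depend on $\varepsilon$ and on the sensor, so our lower bounds cover every choice of psychological parameters.

Limits are taken as $\varepsilon\to0$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on the sensor, $A$ and $\beta$.

## IV. Characterizing the Optimal Delay

### A. A Cubic Law for Binary Decisions

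**Theorem 1.**

(a) *For every sensor,* $\displaystyle D(\mathcal S)\sim\frac{2L^3}{\pi^2J^2}$.

(b) *For the Gaussian sensor,* $\displaystyle D(\mathcal B)\sim\frac{2L^3}{\pi^2J^2}$.

*Proof.* See Appendix B.

Part (b) assumes nothing about the human. It also covers any recoding of the posterior by the interface. The constant $\pi$ is the Fisher–Rao length of the Bernoulli family, and a nearly optimal agent spreads this length evenly over the $L$ units of log-odds. Such an agent is a mixture of threshold rules, so it belongs to $\mathcal U$. With two actions and a Gaussian sensor, violating the sure-thing principle therefore gains nothing to first order.

### B. Expected Utility Costs a Logarithmic Factor

**Theorem 2.** *For every $A$, $D(\mathcal U)\ge cL^2$ for small $\varepsilon$. If $A\ge4$, then $D(\mathcal U)\asymp L^2$.*

*Proof.* See Appendix C.

Thus no expected utility population has the classical order of delay. The next theorem shows that dynamical models can.

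### C. A Quadratic Quantum Advantage

For an integer $k\ge2$, define
$$T(k)=k\big(\varepsilon^{-1/(2k-1)}-1\big).$$

**Theorem 3.** *Let $A\ge3$. There are $c,C,\varepsilon_0>0$, independent of $d$, such that for $\varepsilon\le\varepsilon_0$,*
$$c\,T(d)\le D(\mathcal M_d)\le C\,T(d)\qquad(d\ge2),$$
$$c\,T(d^2)\le D(\mathcal Q_d)\le C\,T\big(\lceil d(d-6)/4\rceil\big)\qquad(d\ge7).$$

*Proof.* See Appendix D.

Since $T(k)=O(L)$ exactly when $k=\Omega(L)$, we obtain the following.

**Corollary 1.** *Let $A\ge3$. Delay $O(L)$ is attainable by quantum agents if and only if $d=\Omega(\sqrt L)$, and by Markov agents if and only if $d=\Omega(L)$. If $d=O(\sqrt L)$, every Markov agent has delay $e^{\Omega(\sqrt L)}$.*

For fixed $d$, the optimal exponent of $1/\varepsilon$ is $1/(2d-1)$ for Markov agents and $\Theta(d^{-2})$ for quantum agents. The reason is that each state of a Markov agent can supply one region of sensitivity, whereas each *pair* of quantum levels can supply one through its coherence.

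## V. The Three-Parameter Lindbladian Decision Maker

The agent of [1] has basis $|i,a\rangle$, with $i\in\{0,1\}$. Its Hamiltonian is $1-\alpha$ times the all-ones matrix on each block of fixed $i$. At rate $\alpha(1-\phi)$, a jump resamples $a$ from $p_i(a)\propto u(a|i)^\lambda$, where the utilities $u(a|i)$ are positive. At rate $\alpha\phi$, a jump resamples $i$ from the belief. Fix $0<\alpha\le1$ and $0<\phi<1$, and assume $p_0\ne p_1$. Put
$$q=\frac{2A(1-\alpha)^2}{\alpha^2+A^2(1-\alpha)^2},\qquad w=\frac{(1-q)(1-\phi)}{1-(1-q)\phi}.$$

**Theorem 4.** *The response of this agent is*
$$g_a=w\big[(1-\eta)p_0(a)+\eta p_1(a)\big]+\frac{1-w}{A}.$$
*Its delay satisfies $D(g)\sim\Gamma(2/3)\,(3\iota)^{-1/3}\,\varepsilon^{-2/3}$, where*
$$\iota=\frac{(\operatorname{Var}_0e^\ell)^2}{2}\sum_a\frac{w^2\,(p_1(a)-p_0(a))^2}{wp_0(a)+(1-w)/A}.$$

*Proof.* See Appendix E.

The quantity $\iota$ increases strictly with $w$, and $w$ increases strictly with $\alpha$. Rationality therefore reduces the first-order delay, as the numerical study in [1] suggested.

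The parameter $\lambda$ behaves differently. In the Prisoner's Dilemma one action is dominant, so for $\alpha<1$ we have $\iota\to0$ both as $\lambda\to0$ and as $\lambda\to\infty$. Note also that, for fixed parameters, the response is affine in $\eta$ and belongs to $\mathcal M_2$. This particular model does not use the advantage of Theorem 3.

## VI. Conclusion

The choice of decision theory changes the order of the best detection delay. Binary decisions from a Gaussian sensor cost $L^3$, expected utility costs at least $L^2$, and quantum dynamics reach order $L$ with quadratically fewer states than Markov dynamics.

The agents attaining these limits are tuned to $\varepsilon$, and those in Theorem 3 have widely separated rates. They show what each theory permits and are not proposed as fits to human data. The Markov–quantum comparison concerns generators that are affine in the belief, as in [1]. The two quantum exponents in Theorem 3 differ by a factor tending to $4$, and we have not closed this gap. For expected utility with exactly three actions, our bounds place the delay between orders $L^2$ and $L^3$.

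## Appendix: Proofs of Theorems

### A. Two Lemmas

Assume $\varepsilon\le1/2$, and put $x^+=\log(3/\beta)$ and $W=[-L+5\log L,-1]$. The laws $R_0(\cdot|x)$ and $R_1(\cdot|x)$ have the same support, and we omit actions outside it. Define
$$G_x(t)=\begin{cases}\sum_a\big(R_1(a|x)-e^tR_0(a|x)\big)^+,&t\ge0,\\[2pt] \sum_a\big(e^tR_0(a|x)-R_1(a|x)\big)^+,&t<0.\end{cases}$$
For a finite nonnegative measure $\psi$ with mass $|\psi|$, put
$$\Psi(r)=\psi((-\infty,\log r]),\qquad K\psi(x)=\int G_x(u-x)\,\psi(du).$$
We use the same letter for a measure and its density. In the first lemma, $\psi$ plays the role of the speed measure of a diffusion.

**Lemma 1.**

(a) *Let $b\ge0$. Suppose that for all $0\le r<1/\beta$, with $e^x=(r+\varepsilon)/(1-\varepsilon)$,*
$$\varepsilon(b+\Psi(r))+(r+\varepsilon)K\psi(x)\ge r.$$
*Then $D(g)\le b+|\psi|$. In particular,*
$$K\psi\ge1\text{ on }[x^-,x^+]\quad\Longrightarrow\quad D(g)\le e^{x^-}/\varepsilon+|\psi|.\tag{1}$$

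(b) *If $\psi$ is carried by $(-\infty,0]$, then $\kappa\,(D(g)+1)\ge\int(1-e^u)\,\psi(du)$, where*
$$\kappa=\sup_x\Big\{K\psi(x)+\frac{\varepsilon e^{-x}}{1-\varepsilon}\int_{u\le x}(1+e^u)\,\psi(du)\Big\}\le\sup K\psi+4\varepsilon\int e^{-u}\psi(du).$$

*Proof.* Let $F(r)=\int(r-e^u)^+\psi(du)$ and $\Phi_n=(1-\pi_n)F(r_n)$. Then $\Phi_0=0$ and $0\le\Phi_n\le|\psi|\pi_n$. For $z=e^x$,
$$\sum_aR_0\,F(zR_1/R_0)=F(z)+zK\psi(x),$$
as one checks for point masses $\psi$. Hence, with $r=r_n$ and $x=x_{n+1}$,
$$\mathbb E[\Phi_{n+1}-\Phi_n\mid a_1,\dots,a_n]=(1-\pi_n)\big[\Delta+(r+\varepsilon)K\psi(x)\big],$$
where
$$\Delta=(1-\varepsilon)F(z)-F(r)=\int\big[(r-e^u+\varepsilon(1+e^u))^+-(r-e^u)^+\big]\psi(du).$$
It follows that $\varepsilon\Psi(r)\le\Delta\le\varepsilon\int_{u\le x}(1+e^u)\psi(du)$. Every stopping time satisfies
$$\mathbb E\sum_{n=0}^{\tau-1}\pi_n=\mathbb E(\tau-\tau^0)^+,\qquad \mathbb E\sum_{n=0}^{\tau-1}\varepsilon(1-\pi_n)=\mathbb P(\tau\ge\tau^0).$$

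For (a), let $\tau$ be the first time that $r_n\ge1/\beta$. Before $\tau$, the drift of $\Phi_n$ is at least $\pi_n-b\varepsilon(1-\pi_n)$. Optional stopping at $\tau\wedge N$, followed by $N\to\infty$, gives
$$\mathbb E(\tau-\tau^0)^+\le(b+|\psi|)\,\mathbb P(\tau\ge\tau^0).$$
Thus $\tau$ is finite, and its false alarm probability is $\mathbb E(1-\pi_\tau)\le\beta$. For (1), take $b=e^{x^-}/\varepsilon$ and note that $r\le e^x\le 3/\beta$.

For (b), the drift is at most $\kappa[\pi_n+\varepsilon(1-\pi_n)]$. Therefore
$$\mathbb E\Phi_\tau\le\kappa\big[\mathbb E(\tau-\tau^0)^++\mathbb P(\tau\ge\tau^0)\big].$$
Also $\Phi_\tau\ge\int[\pi_\tau-(1-\pi_\tau)e^u]\psi(du)$. An admissible $\tau$ has $\mathbb E(1-\pi_\tau)\le\mathbb E\pi_\tau=\mathbb P(\tau\ge\tau^0)$, and the claim follows. ∎

In particular, a density $\psi\le M$ carried by $[x^-,-1]$ gives
$$D(g)+1\ge\frac{\max\{|\psi|/2,\ |\psi|-M\}}{\sup K\psi+4\varepsilon Me^{-x^-}}.\tag{2}$$
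If $\psi$ is carried by $W$ and $M=O(L^2)$, the second term in the denominator is $O(L^{-3})$.

Let $I(x)=\sum_aR_1\log(R_1/R_0)$ and $H(x)=\sum_a(\sqrt{R_1}-\sqrt{R_0})^2$.

**Lemma 2.**

(a) *$\int G_x=I(x)\le\mathbb E_1\ell$, and $G_x(t)=0$ for $|t|\ge\max_a|\log(R_1/R_0)|$.*

(b) *$\int_{-1}^1G_x\ge cH(x)$.*

(c) *Suppose that*
$$\big|\sqrt{g_a(x+t)}-\sqrt{g_a(x)}\big|\le\omega e^{|t|}\quad\text{for all }a,t.\tag{3}$$
*Then $K1_E(x)\le C\omega^2e^{-\operatorname{dist}(x,E)}$ for every bounded Borel set $E$.*

*Proof.* For a weight $v\ge0$,
$$\int v\,G_x=\sum_aR_0\,f(R_1/R_0),\qquad f(1)=f'(1)=0,\quad f''(s)=v(\log s)/s.$$
The weight $v=1$ gives $f(s)=s\log s-s+1$. Together with data processing and the definition of $G_x$, this proves (a). The weight $v=1_{[-1,1]}$ gives $f(s)\ge c(\sqrt s-1)^2$, which proves (b).

The weight $v=e^{|t|}$ gives $f(s)\le(s-1)^2(1+1/s)$, so
$$\int e^{|t|}G_x(t)\,dt\le\sum_a(R_1-R_0)^2\Big(\frac1{R_0}+\frac1{R_1}\Big).$$
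Put $h=\sqrt{g_a(x+\ell)}$ and $\bar h=\mathbb E_0h\le\sqrt{R_0}$. Since $\mathbb E_0(e^\ell-1)=0$,
$$R_1-R_0=\mathbb E_0\big[(h+\bar h)(h-\bar h)(e^\ell-1)\big].$$
By (3), $|h-\bar h|\le\omega(e^{|\ell|}+\mathbb E_0e^{|\ell|})$. Cauchy–Schwarz now gives $|R_1-R_0|\le C\omega\sqrt{R_0}$. Exchanging $B_0$ and $B_1$ gives the same bound with $\sqrt{R_1}$. Thus $\int e^{|t|}G_x\le C\omega^2$, which implies (c). ∎

Taking $\psi=1_W$ in (2) shows that, for small $\varepsilon$, every agent satisfies
$$D(g)\ge cL.\tag{4}$$

### B. Proof of Theorem 1

Write $g=g_1$ and $\theta(p)=2\arcsin\sqrt p$, so that $dp/d\theta=\sqrt{p(1-p)}$. Fix a small $\delta>0$. Error terms may depend on $\delta$, but they are uniform in $x$ and in the agent.

*Step 1: Upper bound.* Let $\theta(g(x))$ increase linearly from $\delta$ to $\pi-\delta$ on $[-L-\sqrt L,\sqrt L]$, and be constant on either side. Its slope is $s\sim(\pi-2\delta)/L$. For $x\in[-L,x^+]$, Taylor expansion and the moment assumption give
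$$R_i(1|x)=g(x)+O(L^{-1}),\qquad R_1(1|x)-R_0(1|x)=Js\sqrt{g(1-g)}+O(L^{-2}).$$
So $G_x$ is supported in $|t|=O(L^{-1})$, and $I(x)\sim J^2s^2/2$. Apply (1) with $x^-=-L$ and a constant density $\psi\sim2/(Js)^2$ on $[-L-1,x^++1]$. Letting $\delta\to0$ proves the upper bound in both parts.

*Step 2: A criterion for the lower bound.* Suppose that, for large $L$, there are $E\subset W$ and $\sigma\ge0$ with
$$|E|\ge(1-\delta)L,\qquad\int_E\sigma\le(1+\delta)\pi J,$$
such that each $x\in\mathbb R$ satisfies at least one of the following:

- (i) $K1_E(x)\le J^2/L^2$;
- (ii) $2I(x)\le(1+\delta)\sigma(u)^2+\delta/L^2$ for all $u\in E$ with $G_x(u-x)>0$.

Set $\bar\sigma=\pi J/L$ and
$$\psi=2\bar\sigma^{-2}\,(3-2\sigma/\bar\sigma)^+\,1_E.$$
Then $\psi\le6L^2/(\pi J)^2$ and $|\psi|\ge(1-5\delta)\,2L^3/(\pi J)^2$. In case (i), $K\psi(x)\le6/\pi^2<1$. In case (ii), Lemma 2(a) and the inequality $y^2(3-2y)\le1$ for $y\ge0$ give $K\psi(x)\le1+C\delta$. The required lower bound follows from (2) on letting $\delta\to0$. It remains to construct $E$ and $\sigma$.

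*Step 3: Monotone agents.* Relabel the actions so that $g$ is nondecreasing. Consider the Stieltjes measures
$$\mu=d\,\theta(g),\qquad\nu=d\log\frac{g+L^{-3}}{1-g+L^{-3}}.$$
Their masses are at most $\pi$ and $7\log L$. Let $\omega(x)=\int e^{-|x-v|/4}\mu(dv)$, and define $\tilde\omega$ from $\nu$ in the same way. Condition (3) holds at $x$ with $\omega=\omega(x)$. Put
$$E=\{u\in W:\ \omega(u)\le16\pi/(\delta L),\ \ \tilde\omega(u)\le L^{-1/2}\}.$$
Markov's inequality gives $|E|\ge(1-\delta)L$ for large $L$.

Let $t_0=\operatorname{dist}(x,E)$. Then $\omega(x)=O(e^{t_0/4}/L)$, so Lemma 2(c) gives $K1_E(x)=O(e^{-t_0/2}/L^2)$. Hence (i) holds once $t_0$ exceeds a constant depending on $\delta$.

For the remaining $x$, we have $\tilde\omega(x)=O(L^{-1/2})$. Consequently, on $|t|\le t_L:=\frac32\log L$, both $g(x+t)+L^{-3}$ and $1-g(x+t)+L^{-3}$ stay within a factor $1+O(L^{-1/8})$ of their values at $t=0$.

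Suppose first that $\min\{g(x),1-g(x)\}\le L^{-5/2}$. Then $|g(x+t)-g(x)|\le L^{-5/2}e^{2|t|}$ for all $t$, the bound being trivial for $|t|>t_L$. So (3) holds with $\omega=L^{-5/4}$, and (i) follows.

Otherwise, $g_a(x+t)\sim g_a(x)$ for both actions on $|t|\le t_L$. Since $B_i(|\ell|>t_L)=O(L^{-10})$, also $R_i(a|x)\sim g_a(x)$. Hence $G_x$ is supported in $|t|=o(1)$, and
$$2I(x)=(1+o(1))\frac{(R_1(1|x)-R_0(1|x))^2}{g(x)(1-g(x))}.$$
Let $k(t)=B_1(\ell>t)-B_0(\ell>t)=\mathbb E_0[(e^\ell-1)1_{\ell>t}]$. This function is unimodal, takes values in $[0,1]$, and has integral $J$. Therefore
$$\bar k(t)=\sup_{|t'-t|\le\delta J/2}k(t')$$
has integral at most $(1+\delta)J$. For $|u-x|<\delta J/2$, Fubini's theorem gives
$$0\le R_1(1|x)-R_0(1|x)\le\int\bar k(v-u)\,dg(v).$$
This holds whatever values $g$ takes at its jumps, because $\bar k(v-u)$ dominates both one-sided limits of $k$ at $v-x$.

On $|v-x|\le t_L-1$ we have $dg\le(1+o(1))\sqrt{g(x)(1-g(x))}\,d\mu$. The rest of the integral is $O(L^{-10})$. Thus
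$$\sqrt{2I(x)}\le(1+o(1))\,\sigma(u)+O(L^{-8}),\qquad\sigma(u):=\int\bar k(v-u)\,\mu(dv).$$
This gives (ii), and $\int\sigma\le(1+\delta)\pi J$. Part (a) is proved.

*Step 4: Gaussian sensor with a confounding belief.* Now $g$ is arbitrary, and $\ell$ has law $N(-J/2,J)$ under $B_0$ and $N(J/2,J)$ under $B_1$. Put $R(x)=R_0(1|x)$. This function is smooth, and $R_1(1|x)=R(x+J)$.

Suppose that $R(x_*+J)=R(x_*)$ for some $x_*\in W$. Let $\varphi$ be the density of $\ell$ under $B_0$. The updated odds are
$$e^x\frac{R_1(a|x)}{R_0(a|x)}=\frac{\int e^vg_a(v)\varphi(v-x)\,dv}{\int g_a(v)\varphi(v-x)\,dv}.$$
This is the mean of $e^v$ in an exponential family with natural parameter $x/J$, so it is nondecreasing in $x$. It equals $e^{x_*}$ at $x_*$. Hence $G_x(x_*-x)=0$ for every $x$. Lemma 1(b), applied to the unit mass at $x_*$, gives $D(g)+1\ge L^5/8$, which suffices.

*Step 5: Gaussian sensor without a confounding belief.* We may now relabel the actions so that $R(x+J)>R(x)$ on $W$. In particular, $0<R<1$ everywhere. Let
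$$h=\log\frac R{1-R},\qquad\xi(x)=h(x+J)-h(x).$$
Then $\xi>0$ on $W$, and $G_x$ is supported in $|t|\le|\xi(x)|$ for every $x$.

Write $R(x)=\mathbb E[\tilde g]$, where $\tilde g=g(x-J/2+\sqrt JZ)$ and $Z$ is standard normal. Then $R'=\mathbb E[\tilde gZ]/\sqrt J$ and $R''=\mathbb E[\tilde g(Z^2-1)]/J$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, Jensen's inequality gives
$$\mathbb E[\tilde gZ^2]\le4R\log(\sqrt2/R).$$
The same argument applies to $1-R$. It follows that
$$|h'|\le C\sqrt{1+|h|},\qquad|h''|\le C(1+|h|).$$
In particular, $\sqrt{1+|h|}$ is Lipschitz and $|\xi|\le C\sqrt{1+|h|}$.

If $|h(x)|>4\log L$, then
$$I(x)\le|R(x+J)-R(x)|\,|\xi(x)|\le e^{-|h(x)|+|\xi(x)|}\,|\xi(x)|\le L^{-3},$$
so (i) holds. Call all other points *live*. At a live point $x$, we have $|\xi(x)|\le C\sqrt{\log L}$. Moreover $|h|\le5\log L$ on $[x-1,x+J+1]$, and $|\xi'|,|\xi''|\le C\log L$ on $[x-1,x+1]$.

Call a live point *steep* if $[x-1,x+1]\subset W$ and $\xi(x)>(\log L)^{-2}$. Let $\tilde h$ be $h$ clipped to $[-5\log L,5\log L]$. The function $\tilde h(v+J)-\tilde h(v)$ is nonnegative on $W$, and its integral over $W$ telescopes to at most $10J\log L$. By the bound on $\xi'$, its integral within distance $1$ of any steep point is at least $c(\log L)^{-5}$. The steep points are therefore covered by $O(\log^6L)$ intervals of length $4$.

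Obtain $E$ from $W$ by deleting all points within distance $\log L$ of a steep point or an endpoint of $W$. Then $|E|=L-o(L)$. Put
$$\sigma(u)=\theta(R(u+J))-\theta(R(u)).$$
This is positive on $W$, and $\int_W\sigma\le\pi J$ by telescoping.

Let $x$ be live, and let $u\in E$ satisfy $G_x(u-x)>0$. Then $|u-x|\le C\sqrt{\log L}$, so $[x-1,x+1]\subset W$ and $x$ is not steep. Hence $|u-x|\le\xi(x)\le(\log L)^{-2}$. Positivity of $\xi$ gives
$$0\le\xi(x)+t\xi'(x)+Ct^2\log L\qquad(|t|\le1).$$
Taking $t=\pm\sqrt{\xi(x)/\log L}$ yields $|\xi'(x)|\le C\sqrt{\xi(x)\log L}=o(1)$. Thus $\xi(u)\sim\xi(x)$ and $h(u)=h(x)+o(1)$. Consequently,
$$2I(x)\sim R(x)(1-R(x))\,\xi(x)^2\sim\sigma(u)^2.$$
This is (ii), and part (b) is proved. ∎

### C. Proof of Theorem 2

*Lower bound.* For a fixed utility function, the log-odds at which an action is chosen form an interval. Let $\mu$ be the expected counting measure of the finite endpoints of these $A$ intervals, so that $|\mu|\le2A$. The difference $|g_a(x+t)-g_a(x)|$ is at most the $\mu$-measure of the closed interval between $x$ and $x+t$. Hence (3) holds with
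$$\omega(x)^2=\int e^{-|x-v|}\mu(dv).$$
Since $\int\omega^2\le4A$, the set $E=\{u\in W:\omega(u)^2\le16A/L\}$ has measure at least $L/2$ for large $L$. Also $\omega(x)^2\le e^{\operatorname{dist}(x,E)}\,16A/L$, so Lemma 2(c) gives $K1_E\le C/L$. Apply (2) with $\psi=L\,1_E$.

*Upper bound.* Since $J>0$, there is $\zeta>0$ with $\mathbb E_1e^{\mathrm i\zeta\ell}\ne\mathbb E_0e^{\mathrm i\zeta\ell}$. On $(-2L,L)$ prescribe
$$g_3(x)=\gamma(1+\cos\zeta x)/L,\qquad g_4(x)=\gamma(1+\sin\zeta x)/L,$$
and let both vanish outside $[-2L,L]$. Each superlevel set consists of $O(L)$ intervals, and the levels lie in $[0,2\gamma/L]$. So these functions are mixtures of interval indicators with total weight $O(\gamma)$. Fix $\gamma>0$ so that this weight is at most $1$.

A belief interval $(\eta_1,\eta_2)$ for action $3$ or $4$ is realized as follows. Give that action expected utility $0$, give actions $1$ and $2$ expected utilities $\eta_1-\eta$ and $\eta-\eta_2$, and give all other actions utility $-2$. At any point of $(-2L,L)$, ties concern only a null set of levels. The remaining population always chooses action $1$.

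For $x\in[-L,x^+]$, the probabilities $R_i(3|x)$ and $R_i(4|x)$ are at most $2\gamma/L$. Moreover,
$$(R_1-R_0)(3|x)+\mathrm i\,(R_1-R_0)(4|x)=\frac\gamma Le^{\mathrm i\zeta x}\big(\mathbb E_1e^{\mathrm i\zeta\ell}-\mathbb E_0e^{\mathrm i\zeta\ell}\big)+O(L^{-10}).$$
Thus $H(x)\ge c/L$. By Lemma 2(b), (1) applies with $\psi=CL$ on $[-L-1,x^++1]$. ∎

### D. Proof of Theorem 3

*Step 1: Rational responses.* Put $z=e^x$. The steady state of a quantum agent solves $(\mathcal L_0+z\mathcal L_1)\rho=0$ with $\operatorname{Tr}\rho=1$. The generators take values in the traceless matrices. So this is a nonsingular real linear system with $d^2-1$ equations affine in $z$ and one constant equation. By Cramer's rule, the $g_a$ are rational in $z$, with a common denominator of degree at most $m=d^2-1$. For Markov agents, the same argument gives $m=d-1$.

We claim that there are real numbers $v_1,\dots,v_m$ such that (3) holds at every $x$ with
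$$\omega(x)=4\pi\sum_{j=1}^me^{-|x-v_j|/2}.\tag{5}$$
We use the following inequality of Borwein and Erdélyi [18]. Let $f(y)=P(y)/\prod_{j=1}^k(y-s_j)$, where $P$ is a complex polynomial of degree at most $k$ and $\operatorname{Im}s_j>0$. If $|f|\le1$ on $\mathbb R$, then
$$|f'(y)|\le\sum_j\frac{2\operatorname{Im}s_j}{|y-s_j|^2}\qquad(y\in\mathbb R).$$

Write $g_a$ in lowest terms as $p(z)/\prod_j(z-\zeta_j)$. Since $g_a$ is bounded on $(0,\infty)$, no $\zeta_j$ lies in $[0,\infty)$, and the degree of $p$ is at most that of the denominator. Choose $s_j$ with $s_j^2=\zeta_j$ and $\operatorname{Im}s_j>0$. For real $y$, the denominator at $z=y^2$ equals $\prod_j|y-s_j|^2$. The polynomial $p(y^2)$ is nonnegative, so it equals $|P(y)|^2$ for some $P$ with $\deg P=\deg p$. Thus $\sqrt{g_a}=|f(y)|$, with $f$ as above.

For $0<y_1<y_2$,
$$\int_{y_1}^{y_2}\frac{\operatorname{Im}s}{|y-s|^2}\,dy\le2\pi\min\Big\{\frac{y_2}{|s|},\frac{|s|}{y_1}\Big\}.$$
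Indeed, the integral is at most $4y_2/|s|$ if $|s|\ge2y_2$, at most $4|s|/y_1$ if $|s|\le y_1/2$, and always at most $\pi$. Take $\{y_1,y_2\}=\{e^{x/2},e^{(x+t)/2}\}$. The minimum is then at most $e^{|t|/2}e^{-|x-\log|s|^2|/2}$. This proves (5), with $v_j$ the logarithms of the moduli of the nonzero roots of the common denominator. Add arbitrary points if there are fewer than $m$.

*Step 2: Lower bounds.* Let $N=2m+1$. If $N>L$, then $T(m+1)\le2L$, and (4) suffices.

Otherwise put $\Delta=L/N-1\ge0$. The interval $[-L+\Delta,-1]$ has length $2m\Delta+2m$. Delete from it the points within distance $\Delta$ of some $v_j$. The remaining set has measure at least $2m$, and the integral of $\omega$ over it is at most $16\pi me^{-\Delta/2}$. It therefore contains a set $E$ of measure at least $m$ on which $\omega\le16\pi e^{-\Delta/2}$.

Since $\omega(x)^2\le e^{|x-u|}\omega(u)^2$, Lemma 2(c) gives $K1_E\le Ce^{-\Delta}$. Apply (2) with $\psi=e^\Delta1_E$ and $x^-=-L+\Delta$ to obtain
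$$D(g)+1\ge cNe^{L/N}.$$
As $Ne^{L/N}\ge L$, this gives $D(g)\ge cT(m+1)$ for small $\varepsilon$, uniformly in $m$. Both lower bounds follow.

*Step 3: A ladder response.* Given $m\ge1$ and $s>0$, let $y_j=x^+-(m-j+\frac12)s$ for $1\le j\le m$. Define positive weights $p_0(x),\dots,p_m(x)$ by
$$\frac{p_j(x)}{p_{j-1}(x)}=\Lambda(x-y_j),\qquad\Lambda(t)=\frac{e^t+\nu}{1+\nu e^t},\qquad\nu\in\{0,e^{-s/2}\}.$$
The *ladder agent* picks $j$ with probability proportional to $p_j$ and takes action $j\bmod3$. We claim that there are $s_0\ge2$ and $c>0$, independent of $m$, such that
$$H(x)\ge ce^{-|x-y_j|}\quad\text{whenever }s\ge s_0\text{ and }|x-y_j|\le s/2.\tag{6}$$

If not, there is a sequence of ladders and points with $s\to\infty$ and $e^{|t|}H(x)\to0$, where $t=x-y_j$. Pass to a subsequence on which $t$ has constant sign, and first suppose $t\le0$. Passing to a further subsequence, let $e^t\to b$ and $\nu e^{-t}\to b'$. Then $b,b'\in[0,1]$ and $bb'=0$.

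Evaluate the weights at $x+v$. Each step away from the pair $\{j-1,j\}$ multiplies the weight by at most $\varrho=2e^{-s/2+|v|}$. If $\varrho\le1/2$, the total weight is $(p_{j-1}+p_j)(1+O(\varrho))$. The weight of action $a=j\bmod3$ is $p_j(1+O(\varrho))+p_{j-1}O(\varrho^2)$. Since $e^{-t}\varrho^2\le2\varrho e^{|v|}$, for each $v$ we get
$$e^{-t}g_a(x+v)\longrightarrow f(v):=\frac{e^v+b'}{1+be^v}.$$
The left side is at most $Ce^{|v|}$. This follows from the same estimates when $\varrho\le1/2$, and from $e^{-t}\le e^{s/2}\le4e^{|v|}$ otherwise.

By dominated convergence, $e^{-t}R_i(a|x)\to\mathbb E_if(\ell)$. The function $f$ is strictly increasing, so
$$\mathbb E_1f(\ell)-\mathbb E_0f(\ell)=\operatorname{Cov}_0(f(\ell),e^\ell)>0.$$
This contradicts $e^{-t}H(x)\to0$. If $t\ge0$, use $\Lambda(-t)=1/\Lambda(t)$ and action $(j-1)\bmod3$. The limit is then $f(-v)$, which is strictly decreasing, and the same contradiction results. This proves (6).

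Now take $\psi(u)=Ce^{\min_j|u-y_j|}$ on $[x^+-ms-1,x^++1]$. By (6) and Lemma 2(b), $K\psi\ge1$ on $[x^+-ms,x^+]$. With $s=2L/(2m+1)$, (1) gives
$$D(g)\le Ce^{L-ms}+Cme^{s/2}\le C'\,T(m+1),\tag{7}$$
provided $s\ge s_0$. If $s<s_0$, use instead the largest $m'<m$ whose spacing is at least $s_0$. Its spacing is at most $2s_0$, so its delay is $O(L)$. Since $T\ge L/2$, (7) holds in this case too. It remains to realize ladders in the two classes.

*Step 4: Markov realization.* Take a birth–death chain on $\{0,\dots,m\}$, with rate $\eta e^{-y_j}$ from $j-1$ to $j$ and rate $1-\eta$ back. Its stationary law is the ladder with $\nu=0$. Taking $m\le d-1$ proves the Markov upper bound.

*Step 5: Quantum realization.* Put $\bar y_k=x^+-(m-k)s$ for $0\le k\le m$. The weights
$$p_k(x)=\operatorname{sech}\frac{x-\bar y_k}{2}$$
form the ladder with $\nu=e^{-s/2}$.

Let $n'$ be a multiple of $3$ nearest to $(d-3)/2$, and let $n=d-3-n'$. For $d\ge7$, both are positive and $nn'\ge d(d-6)/4$. We show that every such ladder with $m+1\le nn'$ is a locally uniform limit of agents in $\mathcal Q_d$.

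Use basis vectors $u_i$ $(0\le i<n')$, $v_j$ $(0\le j<n)$ and $o_0,o_1,o_2$. Assign to the pair $(i,j)$ the index $k=i+n'j$, so that $k\equiv i\pmod3$. Put
$$\mu_i=e^{\bar y_0+is},\qquad\gamma_j=e^{-n'js},\qquad h_{ij}=(\mu_i\gamma_j)^{1/4}\,1_{\{k\le m\}}.$$
For $k\le m$ we have $\mu_i/\gamma_j=e^{\bar y_k}$, and hence
$$\frac{h_{ij}^2}{\mu_i+z\gamma_j}=\frac{p_k(x)}{2\sqrt z}.\tag{8}$$

Let $\mathcal L_1$ have no Hamiltonian and jump operators $\sqrt{\gamma_j}\,|v_j\rangle\langle v_j|$. For $\delta>0$, let $\mathcal L_0$ have Hamiltonian $\delta\sum_{i,j}h_{ij}(|u_i\rangle\langle v_j|+|v_j\rangle\langle u_i|)$ and jump operators
$$\sqrt{\mu_i}\,|o_{i\bmod3}\rangle\langle u_i|,\qquad\sqrt{\delta/n}\,|v_j\rangle\langle v_{j'}|,\qquad\sqrt{\delta^3/n}\,|v_j\rangle\langle o_a|,$$
for all values of the indices. Measure in this basis. Outcome $o_a$ gives action $a$, and every other outcome gives action $0$.

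To check uniqueness, recall two standard facts [19]. The support of a steady state is invariant under the jump operators. The positive and negative parts of a stationary Hermitian matrix are stationary. Here every nonzero subspace invariant under the jumps contains $v_0$, because a chain of jumps leads from each basis vector to $v_0$. A kernel of dimension greater than one would contain a nonzero traceless Hermitian matrix. Its two parts would be steady states with orthogonal supports, which is impossible.

Let $U,Y,V$ be the $uu$, $uv$ and $vv$ blocks of the steady state of $\mathcal L_0+z\mathcal L_1$, and let $O_a$ be the population of $o_a$. The stationarity equations include
$$\begin{aligned}
\tfrac12(\mu_i+z\gamma_j+\delta)\,Y_{ij}&=-\mathrm i\delta\,(hV-Uh)_{ij},\\
\tfrac12(\mu_i+\mu_{i'})\,U_{ii'}&=-\mathrm i\delta\,(hY^\dagger-Yh^{\mathsf T})_{ii'},\\
\big(\tfrac z2(\gamma_j+\gamma_{j'})+\delta\big)V_{jj'}&=-\mathrm i\delta\,(h^{\mathsf T}Y-Y^\dagger h)_{jj'}\qquad(j\ne j'),\\
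\delta V_{jj}&=-\mathrm i\delta\,(h^{\mathsf T}Y-Y^\dagger h)_{jj}+\tfrac1n\Big(\delta\operatorname{Tr}V+\delta^3\sum_aO_a\Big),\\
\delta^3O_a&=\sum_{i\equiv a}\mu_iU_{ii}.
\end{aligned}$$
The last equation shows that $\operatorname{Tr}U+\operatorname{Tr}V>0$. Rescale the state so that this sum is $1$. By positivity, all entries of $U,Y,V$ are then bounded by $1$.

Let $\delta\to0$ with the ladder fixed and $z$ in a compact subset of $(0,\infty)$. The first equation gives $Y=O(\delta)$. The next two give $U=O(\delta^2)$ and $V_{jj'}=O(\delta^2)$ for $j\ne j'$. The fourth shows that the diagonal entries of $V$ differ by $O(\delta)$, so $V_{jj}=1/n+O(\delta)$. Substituting into the first two equations gives
$$Y_{ij}=\frac{-2\mathrm i\delta\,h_{ij}}{n(\mu_i+z\gamma_j)}+O(\delta^2),\qquad\mu_iU_{ii}=\frac{4\delta^2}{n}\sum_j\frac{h_{ij}^2}{\mu_i+z\gamma_j}+O(\delta^3).$$
By (8) and the last equation,
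$$O_a=\frac{2}{n\delta\sqrt z}\Big(\sum_{k\equiv a}p_k(x)+O(\delta)\Big).$$
The output levels therefore carry all but $O(\delta)$ of the normalized trace, and the response converges locally uniformly to the ladder.

Consequently the $R_i$, and hence $H$, converge uniformly on $[x^+-ms,x^+]$. For small enough $\delta$, (6) holds with $c/2$ in place of $c$, so (7) holds as well. Taking $m+1\le\lceil d(d-6)/4\rceil$ completes the proof. ∎

### E. Proof of Theorem 4

Constants in this proof may depend on the agent.

*Step 1: The response.* Let $p$ be the diagonal of the steady state, and let $\mathsf C$ be the stochastic matrix of one jump. Jumps occur at total rate $\alpha$, so
$$\rho=\alpha\int_0^\infty e^{-\alpha t}\,e^{-\mathrm i\hat Ht}\operatorname{diag}(\mathsf Cp)\,e^{\mathrm i\hat Ht}\,dt.$$
Within a block, each off-diagonal entry of $e^{-\mathrm i\hat Ht}$ has squared modulus $2[1-\cos(A(1-\alpha)t)]/A^2$. Its average against $\alpha e^{-\alpha t}dt$ is $q/A$. Thus $p$ is stationary for the irreducible chain that applies $\mathsf C$ and then, with probability $q$, resamples the action uniformly.

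The marginal of $i$ is $(1-\eta,\eta)$. The marginal of the action solves
$$g=(1-q)\big[(1-\phi)((1-\eta)p_0+\eta p_1)+\phi g\big]+q/A.$$
This is the stated formula.

*Step 2: The delay.* Let $z=e^x$ and $\eta=ze^\ell/(1+ze^\ell)$. The probabilities $R_i$ are bounded below, and
$$R_1-R_0=w(p_1-p_0)(\mathbb E_1\eta-\mathbb E_0\eta).$$
The last factor is positive and continuous in $z$, and is asymptotic to $z\operatorname{Var}_0e^\ell$ as $z\to0$. So $G_x$ is supported in $|t|\le C\min\{1,z\}$, and $I(x)\sim\iota z^2$ as $z\to0$. Also $H$ is bounded below on compact sets.

Let $Y$ have distribution function $e^{-y^{-3}}$, and put $U(y)=\mathbb E[Y\mid Y\le y]$. Then
$$U+\tfrac13y^4U'=y,\qquad U(0+)=0,\qquad U(\infty)=\Gamma(2/3).$$
Moreover $U'>0$, $U'(0+)=1$, and $y^3U'(y)\to3$ as $y\to\infty$. Set $\varrho=(\varepsilon/(3\iota))^{1/3}$, and let $\psi_0$ be the density with $\Psi_0(r)=(\varrho/\varepsilon)U(r/\varrho)$. The differential equation becomes
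$$\varepsilon\Psi_0(z)+\iota z^3\psi_0(x)=z.$$
The limits of $U'$ show that $\log\psi_0$ is uniformly continuous, with a modulus independent of $\varepsilon$. Hence, for each small $\gamma>0$, there is $z_0>0$, independent of $\varepsilon$, such that
$$(1-\gamma)z\le\varepsilon\Psi_0(z)+zK\psi_0(x)\le(1+\gamma)z\qquad(z\le z_0).\tag{9}$$

For the lower bound, restrict $\psi_0$ to $u\le\log\delta$. Choose $\delta\le\gamma$ so small that the restricted measure $\psi$ has $K\psi(x)=0$ for $z>z_0$. By (9) and $\varepsilon\Psi_0(z)\le z$, Lemma 1(b) applies with $\kappa\le1+O(\gamma+\varepsilon)$. Also
$$\int(1-e^u)\,\psi(du)\ge(1-\delta)\Psi_0(\delta)\sim(1-\delta)\,\Gamma(2/3)\,\varrho/\varepsilon.$$

For the upper bound, take
$$\psi=(1+2\gamma)\psi_0+C_\gamma1_{[\log z_0-1,\,x^++1]}.$$
By Lemma 2(b), a large constant $C_\gamma$ gives $K\psi\ge1$ on $[\log z_0,x^+]$. For $z\le z_0$, boundedness of $U'$ and $z-r=\varepsilon(1+z)$ give $\varepsilon\Psi_0(r)\ge\varepsilon\Psi_0(z)-C\varepsilon$. By (9), the hypothesis of Lemma 1(a) therefore holds with $b=O(1)$ for small $\varepsilon$. Thus
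$$D(g)\le(1+2\gamma)\,\Gamma(2/3)\,\varrho/\varepsilon+O(1).$$
Since $\varrho/\varepsilon=(3\iota)^{-1/3}\varepsilon^{-2/3}$, letting $\gamma\to0$ completes the proof. ∎

## References

[1] L. Snow, V. Krishnamurthy, and B. M. Sadler, "Quickest detection for human-sensor systems using quantum decision theory," arXiv:2208.08583, 2022.

[2] I. Martínez-Martínez and E. Sánchez-Burillo, "Quantum stochastic walks on networks for decision-making," *Sci. Rep.*, vol. 6, 23812, 2016.

[3] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[4] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, 2005.

[5] V. Krishnamurthy, "Quickest detection with social learning: Interaction of local and global decision makers," arXiv:1007.0571.

[6] V. Krishnamurthy, "Quickest change detection of time inconsistent anticipatory agents. Human-sensor and cyber-physical systems," arXiv:2003.10910.

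[7] X. Vives, "How fast do rational agents learn?" *Rev. Econ. Stud.*, vol. 60, 1993.

[8] W. Hann-Caruthers, V. V. Martynov, and O. Tamuz, "The speed of sequential asymptotic learning," arXiv:1707.02689.

[9] G. Moscarini, M. Ottaviani, and L. Smith, "Social learning in a changing world," *Econ. Theory*, vol. 11, 1998.

[10] R. Lévy, M. Pęski, and N. Vieille, "Stationary social learning in a changing environment," arXiv:2201.02122.

[11] W. Huang, "Action volatility in a changing world," arXiv:2208.14570.

[12] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[13] S. Aaronson and A. Drucker, "Advice coins for classical and quantum computation," arXiv:1101.5355.

[14] J. A. Owen and J. M. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777.

[15] M. P. Woods, R. Silva, G. Pütz, S. Stupar, and R. Renner, "Quantum clocks are more accurate than classical ones," *PRX Quantum*, vol. 3, 2022.

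[16] M. Fanizza, C. Hirche, and J. Calsamiglia, "Ultimate limits for quickest quantum change-point detection," arXiv:2208.03265.

[17] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[18] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, pp. 413–423, 1996.

[19] M. M. Wolf, *Quantum Channels and Operations: Guided Tour*, lecture notes, 2012, Chs. 6–7.
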